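# DISCRETE SEPARATION AND SUBMODULAR FLOWS OVER A TOTALLY ORDERED GROUP

Claude

*Autonomous unpublished manuscript*

The submodular flow problem with an M-concave boundary term was formulated for costs in an arbitrary totally ordered abelian group $R$. We determine the groups over which its discrete separation theorem holds, for functions whose domains meet and may be unbounded. They are exactly those in which every quotient by a convex subgroup is sequentially complete. Thus the theorem fails over $\mathbb Q$ and holds over the lexicographic $\mathbb R^k$. For every $R$ we give necessary and sufficient conditions for the flow problem to be bounded and to have an optimal solution. We also show that, at any feasible flow, a separable problem on the same $n$ vertices estimates the possible improvement within the sharp factor $\lfloor n^2/4\rfloor$. The main tool is a characterization of the exchanges that are valid for all M-concave functions.

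## 1. Introduction

Murota [10] extended the submodular flow problem by a nonseparable cost on the boundary of the flow. Let $G=(V,A)$ be a directed graph with $n=|V|\ge2$, capacities $\underline c:A\to\mathbb Z\cup\{-\infty\}$ and $\overline c:A\to\mathbb Z\cup\{+\infty\}$, and costs $\gamma:A\to R$. Here $R\neq\{0\}$ is a totally ordered abelian group. For $\varphi:A\to\mathbb Z$, let $\partial\varphi(v)$ be the outflow minus the inflow at $v$. Let $\omega$ be an M-concave function with effective domain $B$ (see Section 2.1).

**[Problem (P)]** Minimize
$$\Gamma(\varphi)=\langle\gamma,\varphi\rangle-\omega(\partial\varphi)$$
over the integer flows with $\underline c\le\varphi\le\overline c$ and $\partial\varphi\in B$.

The optimality criteria of [10] hold for every $R$, and they allow infinite capacities and an unbounded $B$. From them [10, Theorem 4.2] derives the following statement, again for every $R$.

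**(SEP)** If $\omega$ and $-\zeta$ are M-concave, their effective domains meet, and $\omega\le\zeta$, then there are $p\in R^V$ and $\alpha\in R$ with
$$\omega(x)\le\alpha+\langle p,x\rangle\le\zeta(x)\qquad(x\in\mathbb Z^V).$$

The derivation starts from a point at which $\zeta-\omega$ is smallest. Such a point exists if $R=\mathbb Z$ or if the common domain is finite. In general it need not exist, and (SEP) can fail.

**Example 1.1.** Let $R=\mathbb Q$ and $a_k=2^{-k}\lfloor2^k\sqrt2\rfloor$. On the points $(k,-k)$ with $k\ge0$ put
$$\zeta(k)=a_1+\dots+a_k,\qquad \omega(k)=\zeta(k)-2^{-k}.$$
The increments $a_k$ of $\zeta$ are nondecreasing and the increments $a_k+2^{-k}$ of $\omega$ are nonincreasing. So $\omega$ and $-\zeta$ are M-concave. An affine function between them must have slope $\sqrt2$. ∎

This raises the question of which groups satisfy (SEP). The cases $\mathbb Z$ and $\mathbb R$ are established [11, Theorem 8.15]. In ordinary convex analysis, the Hahn–Banach extension property of an ordered vector space is equivalent to the least upper bound property (Bonnice–Silverman [1], To [15]), which excludes lexicographic orders. The recent separation theorems of [7] concern convex subsets of groups, and those of [16] concern integer-valued functions on finite domains. We know of no work on the admissible value groups for (SEP).

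Theorem 4.1 answers the question. For each $n\ge2$, (SEP) holds over $R$ if and only if every Cauchy sequence converges in every quotient of $R$ by a convex subgroup.

The proof requires control of M-concave functions far from the origin, and this control also settles when (P) is solvable. In [10], boundedness has only a sufficient condition, and the existence of an optimal flow is characterized only for $R=\mathbb Z$. As noted in [10, Remark 3.3], these results are weaker than those for linear costs (Cunningham–Frank [2], Fujishige [4]), both in the generality of $R$ and in the arc set used. Theorem 3.3 removes both differences, and Theorem 3.2 characterizes boundedness. The latter rests on Theorem 3.1, which compares (P) with a separable problem and applies to finite instances as well.

Section 2 develops the properties of M-concave functions that we need. Sections 3 and 4 state the results on (P) and on (SEP), which are proved in Section 5.

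## 2. M-concave functions

### 2.1. Definitions

We write $x(S)=\sum_{v\in S}x(v)$, $\chi_u$ for the unit vector of $u$, and $\chi_{uv}=\chi_v-\chi_u$. A function $\omega:\mathbb Z^V\to R\cup\{-\infty\}$ with effective domain $B=\{x\mid\omega(x)\ne-\infty\}\neq\emptyset$ is *M-concave* if it satisfies:

**(EXC)** For $x,y\in B$ and $u$ with $x(u)>y(u)$, there is $v$ with $x(v)<y(v)$ and
$$\omega(x)+\omega(y)\le\omega(x+\chi_{uv})+\omega(y-\chi_{uv}).$$

For $x\in B$ and $p\in R^V$ put
$$\omega(x,u,v)=\omega(x+\chi_{uv})-\omega(x),\qquad \omega[p](y)=\omega(y)+\langle p,y\rangle .$$
M-concavity is preserved by passing to $\omega[p]$, to $\omega(-x)$, or to a nonempty restriction to a box. The set $B$ consists of the integer points of an integral base polyhedron, which is defined by a fixed value of $x(V)$ and bounds on the sums $x(S)$. The same holds for the set of maximizers of $\omega[p]$, if it is nonempty.

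We use two results that are proved for every $R$ in [10, Theorems 2.2 and 4.1].

**(F1)** A point $x\in B$ maximizes $\omega$ if and only if $\omega(x,u,v)\le0$ for all $u,v$.

**(F2)** If $\omega_1,\omega_2$ are M-concave and $x$, a point of both domains, maximizes $\omega_1+\omega_2$, then $x$ maximizes both $\omega_1[-p]$ and $\omega_2[p]$ for some $p\in R^V$.

We use three further results for real-valued M-concave functions with finite domains.

**(F3)** The convolution $z\mapsto\max\{\omega_1(x)+\omega_2(y)\mid x+y=z\}$ is M-concave [11, Theorem 6.13].

**(F4)** The function $p\mapsto\max\omega[p]$ is submodular on $\mathbb R^V$ [11, Chapter 8].

**(F5)** Suppose $B\subseteq\{0,1\}^V$, and regard its points as sets. For $X,Y\in B$ and $J\subseteq X-Y$, there is $J'\subseteq Y-X$ with $\omega(X)+\omega(Y)\le\omega(X-J+J')+\omega(Y+J-J')$ [12].

**Lemma 2.1.** *Given $r_1,\dots,r_m\in R$ and finitely many integer linear forms in $m$ variables, there is a point of $\mathbb R^m$ at which each form has the same sign as at $(r_1,\dots,r_m)$.*

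**Proof.** Otherwise Motzkin's transposition theorem gives an integer combination of the prescribed equations and strict inequalities that reads $0>0$. This combination is also valid in $R$. ∎

On a finite domain, M-concavity is a Boolean combination of integer linear inequalities among the function values. An assertion of the same form therefore holds over $R$ once it holds over $\mathbb R$. In particular, (F3) and (F5) hold over $R$.

A subgroup $I\subseteq R$ is *convex* if $0\le r\le s\in I$ implies $r\in I$. Then $R/I$ is totally ordered, and we denote passage to it by a bar. A strict inequality in $R/I$ holds for all representatives. If $\omega$ is M-concave, so is $\bar\omega$.

**Lemma 2.2.** *If $x$ maximizes $\bar\omega[\bar p]$, then $\bar p$ has a representative $p$ such that $x$ maximizes $\omega[p]$. In particular (take $I=R$), every $x\in B$ maximizes some $\omega[p]$.*

**Proof.** Take any representative $p_0$ and put $\omega_0=\omega[p_0]$. Applying (EXC) to $x+\chi_{uv}$, $x+\chi_{vw}$ and the element $v$ gives
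$$\omega_0(x,u,v)+\omega_0(x,v,w)\le\omega_0(x,u,w).$$
Hence no directed cycle has positive weight with respect to $\omega_0(x,\cdot,\cdot)$. Each weight either belongs to $I$ or lies below all of $I$. Longest paths on the pairs of the first kind give $q\in I^V$ with $\omega_0(x,u,v)+q(v)-q(u)\le0$ on these pairs. On the other pairs this inequality is automatic. Apply (F1) with $p=p_0+q$. ∎

### 2.2. Prescribed exchanges

In (EXC) the partner $v$ depends on the function. We now identify the exchanges that can be prescribed in advance. Call $z,z'\in\mathbb Z^V$ with $z(V)=z'(V)=0$ *cut-conformal* if
$$z(S)\,z'(S)\ge0\qquad(S\subseteq V).$$

**Theorem 2.3.** *Let $z(V)=z'(V)=0$. The inequality*
$$\omega(x)+\omega(x+z+z')\le\omega(x+z)+\omega(x+z')\tag{2.1}$$
*holds for all M-concave $\omega$ and all $x$ if and only if $z$ and $z'$ are cut-conformal.*

**Proof.** For $r>0$, the function $-x(S)^2r$ on $\{x\mid x(V)=0\}$ is M-concave. For this function, (2.1) says $z(S)z'(S)\ge0$. This proves necessity.

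For sufficiency we may assume that $x$ and $y=x+z+z'$ belong to $B$. For $s,t\in[0,1]$, the number $(x+sz+tz')(S)$ lies between $x(S)$ and $y(S)$. Hence $x+z$ and $x+z'$ belong to $B$, and they lie in the box spanned by $x$ and $y$. Restrict $\omega$ to this box. By Lemma 2.1 we may assume $R=\mathbb R$.

Let $\tilde\omega$ be the concave closure of $\omega$. It agrees with $\omega$ on $B$ by Lemma 2.2. We work in the affine hull of $B$. The maximal regions of linearity of $\tilde\omega$ are convex hulls of maximizer sets, hence base polyhedra. So their facets lie in hyperplanes $w(S)=\beta$. Near a relative interior point of a facet shared by two regions,
$$\tilde\omega(w)=(\text{affine function})-\nu\,|w(S)-\beta|,\qquad \nu\ge0.$$
When such a facet is crossed in direction $z'$, the derivative $\partial_z\tilde\omega$ in direction $z$ changes by $-2\nu\,z(S)\operatorname{sign}z'(S)$, which is at most $0$.

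Now allow real $x,z,z'$, and suppose that the parallelogram $\{x+sz+tz'\mid s,t\in[0,1]\}$ lies in the relative interior of the convex hull of $B$. Call $w$ exceptional if the segment $[w,w+z']$ has an endpoint on a facet, meets a face of codimension at least two, or meets a facet parallel to $z'$. The exceptional points lie in finitely many hyperplanes. If $x$ is outside these hyperplanes, so is $x+sz$ for all but finitely many $s$. For such $s$ the preceding paragraph gives
$$\partial_z\tilde\omega(x+sz+z')\le\partial_z\tilde\omega(x+sz).$$
Integration over $s\in[0,1]$ gives (2.1) for $\tilde\omega$.

The original parallelogram is brought into this position by shrinking it with ratio $1-\varepsilon$ toward a generic relative interior point. Letting $\varepsilon\to0$ completes the proof. ∎

**Remark 2.1.** Inequalities of the type (2.1) are standard for separable concave functions of linear forms. They underlie the extension of Graver's test sets [5] by Murota–Saito–Weismantel [13], where the idea of subdividing space into cones appears. Theorem 2.3 shows that they hold for every M-concave function, with the sums $x(S)$ as the linear forms. ∎

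Call a sequence $(y_j)$ in $\mathbb Z^V$ *steady* if, for every $S$, the sequence $y_j(S)$ is constant or strictly monotone. Every infinite sequence has a steady subsequence.

**Lemma 2.4.** ("transfer of increments") *Let $(y_j)$ be a steady sequence in $B$ and let $x\in B$. For all sufficiently large $i$ and all $j>i$,*
$$\omega(y_j)-\omega(y_i)\le\omega(x+y_j-y_i)-\omega(x).$$

**Proof.** If $y_j(S)$ is strictly increasing, then $y_i(S)>x(S)$ for large $i$, and similarly if it is strictly decreasing. Hence $y_i-x$ and $y_j-y_i$ are cut-conformal. Apply (2.1). ∎

**Lemma 2.5.** *If $\omega$ attains its maximum, then $\{-\omega(x)\mid x\in B\}$ is well-ordered.*

**Proof.** A sequence with strictly increasing values of $\omega$ would have a steady subsequence. This contradicts Lemma 2.4 with $x$ a maximizer. ∎

Concavity alone does not give this conclusion, as $-|x_1-\sqrt2x_2|$ on $\mathbb Z^2$ shows. We shall also use that a sum of finitely many well-ordered subsets of $R$ is well-ordered. Indeed, every sequence of sums has a subsequence along which each summand is nondecreasing.

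### 2.3. Long steps

Fix $x\in B$. For $u\ne v$ and integers $k\ge0$ define
$$h_{uv}(k)=\omega(x+k\chi_{uv})-\omega(x).\tag{2.2}$$
By (2.1), $h_{uv}$ is concave and is finite on an interval containing $0$. The next lemma strengthens the upper-bound lemma [10, Lemma 2.3], which has $\lambda_{uv}h_{uv}(1)$ in place of $h_{uv}(\lambda_{uv})$.

**Lemma 2.6.** *For $y\in B$ there are integers $\lambda_{uv}\ge0$, vanishing unless $x(u)>y(u)$ and $x(v)<y(v)$, such that*
$$y-x=\sum\lambda_{uv}\chi_{uv},\qquad \omega(y)-\omega(x)\le\sum h_{uv}(\lambda_{uv}).$$

**Proof.** We use induction on $\|y-x\|_1$. The claim is trivial if $y-x$ is a multiple of some $\chi_{uv}$. Otherwise there is a vertex $w$ at which $y-x$ is nonzero and has the same sign as at some other vertex.

Replace each $v$ by $|x(v)-y(v)|$ copies. Give a set of copies the value of $\omega$ at $x\wedge y$ plus its vector of multiplicities. This set function satisfies (EXC): exchange two copies of the same vertex if possible, and use (EXC) for $\omega$ otherwise.

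Apply (F5) with $J$ the set of copies of $w$, interchanging the roles of $x$ and $y$ if necessary. We obtain a decomposition $y-x=z+z'$ that satisfies (2.1), where $z$ and $z'$ are nonzero and have no components of opposite signs. Moreover $z'(w)=0$, and $w$ is the only vertex at which $z$ has the sign of $z(w)$.

Apply the induction hypothesis to $x+z$ and $x+z'$. Every pair used for $z$ contains $w$, and no pair used for $z'$ does. So the two bounds add up to the required one. ∎

**Lemma 2.7.** *Let $B$ be finite. For all integers $k_{uv}\ge0$ with $x+k_{uv}\chi_{uv}\in B$,*
$$\sum_{u\ne v}h_{uv}(k_{uv})\le\lfloor n^2/4\rfloor\,(\max\omega-\omega(x)).$$

**Proof.** By Lemma 2.1 assume $R=\mathbb R$. Choose $p$ such that $x$ maximizes $\omega_0=\omega[-p]$, and put
$$F(q)=\max\omega_0[q]-\omega_0[q](x).$$
Then $F\ge0$, $F$ vanishes on constant vectors, and $F$ is submodular by (F4). Also $F(p)=\max\omega-\omega(x)$. Identifying numbers with constant vectors, put $\pi(v)=F(p\wedge p(v))$. Submodularity gives $0\le\pi(v)\le F(p)$.

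If $p(v)\le p(u)$, then $h_{uv}(k)\le k(p(v)-p(u))\le0$. If $p(u)<p(v)$, let $q=(p\wedge p(v))\vee p(u)$. Since $q$ agrees with $p$ at $u$ and $v$, we have $h_{uv}(k)\le F(q)$. Submodularity, applied to $p\wedge p(v)$ and the constant $p(u)$, gives $F(q)\le\pi(v)-\pi(u)$.

In both cases $h_{uv}(k_{uv})\le(\pi(v)-\pi(u))^+$. Each $t\in[0,F(p)]$ satisfies $\pi(u)\le t<\pi(v)$ for at most $\lfloor n^2/4\rfloor$ pairs. Integration over $t$ proves the claim. ∎

The last lemma adapts the proof of the proximity theorem of Moriguchi–Murota–Shioura [8].

**Lemma 2.8.** *If every $h_{uv}$ attains its maximum, then so does $\omega$.*

**Proof.** Choose $\kappa$ such that every $h_{uv}$ is nonincreasing from $\kappa$ on. Let $y\in B$ satisfy $y(v)-x(v)>(n-1)\kappa$ for some $v$. We claim that $\omega(y,v,u)\ge0$ for some $u$ with $y(u)<x(u)$. Such a step decreases $\|y-x\|_1$, and only finitely many $y\in B$ admit no such $v$. So the claim proves the lemma.

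Suppose the claim is false, and put $x_0=x$. As long as $x_t(v)<y(v)$, (EXC) gives $u_t$ with $y(u_t)<x_t(u_t)\le x(u_t)$ and
$$\omega(y,v,u_t)+\omega(x_t,u_t,v)\ge0 .$$
Hence $\omega(x_t,u_t,v)>0$, and we put $x_{t+1}=x_t+\chi_{u_tv}$.

Some $u$ occurs more than $\kappa$ times. At its $(\kappa+1)$st occurrence, $x_t=x+\kappa\chi_{uv}+z$, where $z$ is a sum of vectors $\chi_{wv}$. Any two sums of such vectors are cut-conformal. Theorem 2.3 therefore gives $x+\kappa\chi_{uv}\in B$ and
$$\omega(x_t,u,v)\le h_{uv}(\kappa+1)-h_{uv}(\kappa)\le0,$$
a contradiction. ∎

## 3. Existence criteria

Let $\varphi$ be a feasible flow for (P), and define $h_{uv}$ by (2.2) with $x=\partial\varphi$. We form a network $\mathcal N_\varphi$ on $V$ in which each arc $e$ has a capacity and a convex cost $f_e$ with $f_e(0)=0$.

| arc $e$ | capacity | $f_e(k)$ |
|---|---|---|
| $a\in A$ | $\overline c(a)-\varphi(a)$ | $k\gamma(a)$ |
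| the reverse of $a\in A$ | $\varphi(a)-\underline c(a)$ | $-k\gamma(a)$ |
| exchange arc $(u,v)$, $u\neq v$ | $\sup\{k\mid x+k\chi_{uv}\in B\}$ | $-h_{uv}(k)$ |

A *circulation* in $\mathcal N_\varphi$ is understood to be integral, nonnegative and within the capacities. Its *gain* is $g(\xi)=-\sum_ef_e(\xi(e))$. Maximizing the gain is a minimum cost flow problem with separable convex costs.

**Theorem 3.1.** *Let $R$ be arbitrary and let $\varphi$ be feasible.*

(1) *For every feasible flow $\psi$ there is a circulation $\xi$ with $\Gamma(\varphi)-\Gamma(\psi)\le g(\xi)$.*

(2) *For every circulation $\xi$ there is a feasible flow $\psi$ with*
$$g(\xi)\le\lfloor n^2/4\rfloor\,(\Gamma(\varphi)-\Gamma(\psi)).$$

*For no $n\ge2$ can the factor be lowered.*

**Proof.** See Section 5.1. ∎

**Remark 3.1.** The same factor occurs in the approximation of submodular set functions by directed cut functions (Devanur et al. [3]). That result concerns the shape of a base polyhedron, whereas Theorem 3.1 also accounts for the values of $\omega$. We make no claim about the complexity of finding $\psi$ in (2). ∎

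Call a simple directed cycle $Q$ of $\mathcal N_\varphi$ *free* if all its arcs have infinite capacity. For a free cycle put
$$\ell_Q(k)=\sum_{e\in Q}f_e(k)\qquad(k=0,1,2,\dots).$$

**Theorem 3.2.** *Let $R$ be arbitrary and let $\varphi$ be any feasible flow. Then $\Gamma$ is bounded below on the feasible flows if and only if $\ell_Q$ is bounded below for every free cycle $Q$ of $\mathcal N_\varphi$.*

**Proof.** See Section 5.2. ∎

**Theorem 3.3.** *Let $R$ be arbitrary and let (P) be feasible. The following are equivalent.*

(a) *(P) has an optimal flow.*

(b) *For some feasible $\varphi$, no free cycle has $\ell_Q(1)<0$.*

(c) *For some feasible $\varphi$, every $\ell_Q$ attains its minimum.*

(d) *For every feasible $\varphi$, every $\ell_Q$ attains its minimum.*

(e) *The set of costs of the feasible flows is well-ordered.*

**Proof.** See Section 5.2. ∎

**Remark 3.2.** Condition (b) is the existence criterion with the arc set called $C$ in [10, Remark 3.3]. For $R=\mathbb R$, condition (c) is related to the proximity theorems of Murota–Tamura [14].

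By (e), if (P) has an optimal flow, then every method that strictly decreases the cost terminates. For cycle canceling this is asserted without proof in [10, Remark 3.1]. It also follows that an optimal flow continues to exist under arbitrary additional constraints, provided that some flow remains feasible. ∎

## 4. Discrete separation theorem

A sequence $(r_k)$ in a totally ordered group is *Cauchy* if, for each positive element $\varepsilon$ of the group, $|r_k-r_l|<\varepsilon$ for all large $k,l$. Convergence is defined in the same way. The group is *sequentially complete* if every Cauchy sequence converges. We call $R$ *hereditarily complete* if $R/I$ is sequentially complete for every convex subgroup $I$.

**Theorem 4.1.** *Let $n\ge2$. Then (SEP) holds for all $R$-valued pairs $(\omega,\zeta)$ on $\mathbb Z^V$ if and only if $R$ is hereditarily complete.*

**Proof.** See Section 5.3. ∎

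**Example 4.1.** Suppose that $R$ has finitely many convex subgroups. A Cauchy sequence in a nonzero $R/I$ eventually stays in one coset of the smallest nonzero convex subgroup of $R/I$. That subgroup is Archimedean, so by Hölder's theorem it embeds in $\mathbb R$. Hence (SEP) holds exactly when each quotient of two consecutive convex subgroups is isomorphic to $\mathbb Z$ or $\mathbb R$.

Thus (SEP) holds over every finite lexicographic product of copies of $\mathbb Z$ and $\mathbb R$. It fails over $\mathbb Q$ and over $\mathbb Z+\sqrt2\,\mathbb Z$. It also fails over the lexicographic product $\mathbb Q\times\mathbb Z$, although this group is discrete and therefore sequentially complete. ∎

**Example 4.2.** Let $\varepsilon$ be a positive infinitesimal. Then (SEP) holds over the formal power series $\mathbb R[[\varepsilon]]$, whose proper quotients are the lexicographic groups $\mathbb R^k$. It fails over the polynomials $\mathbb R[\varepsilon]$. ∎

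## 5. Proofs

### 5.1. Proof of Theorem 3.1

For $p\in R^V$ and an arc $a=(s,t)$ put $\gamma_p(a)=\gamma(a)+p(s)-p(t)$. Then
$$\Gamma(\psi)=\langle\gamma_p,\psi\rangle-\omega[p](\partial\psi).\tag{5.1}$$
By [10, Theorem 3.1], an optimal flow $\psi$ has a potential $p$ with two properties: $\psi$ minimizes $\langle\gamma_p,\cdot\rangle$ within the capacities, and $\partial\psi$ maximizes $\omega[p]$.

(1) Place $\psi-\varphi$ on the arcs of $A$ and their reverses. Place the numbers $\lambda_{uv}$ of Lemma 2.6, for $y=\partial\psi$, on the exchange arcs. The result is a circulation with the required gain.

(2) Let $\varphi'(a)$ be $\varphi(a)+\xi(a)$ minus the value of $\xi$ on the reverse of $a$. Then $\varphi'$ is within the capacities, and
$$\partial\varphi'=x+\sum\xi(u,v)\chi_{uv}.$$
Shrink the capacities to finite ones that still admit $\varphi$ and $\varphi'$. Restrict $\omega$ to a finite box containing $x$ and all the points $x+\xi(u,v)\chi_{uv}$. Let $\psi$ be optimal for this finite problem, with potential $p$. The terms in $p$ cancel in the expression
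$$g(\xi)=\langle\gamma_p,\varphi-\varphi'\rangle+\sum_{u\neq v}\big(\omega[p](x+\xi(u,v)\chi_{uv})-\omega[p](x)\big).$$
The first term is at most $\langle\gamma_p,\varphi-\psi\rangle$, which is nonnegative. By Lemma 2.7, the sum is at most $\lfloor n^2/4\rfloor(\omega[p](\partial\psi)-\omega[p](x))$. Now (5.1) gives (2).

For sharpness, split $V$ into $V_1$ and $V_2$ with $|V_1||V_2|=\lfloor n^2/4\rfloor$. Let $\omega=0$ on
$$B=\{0\}\cup\{\chi_{uv}\mid u\in V_1,\ v\in V_2\},$$
which satisfies (EXC). Join each $v\in V_2$ to each $u\in V_1$ by an arc with capacities $0$ and $1$ and cost $-r<0$. Take $\varphi=0$.

A feasible flow uses at most one arc, so the best improvement is $r$. In $\mathcal N_\varphi$, each arc $(v,u)$ forms a cycle with the exchange arc $(u,v)$. These cycles are arc-disjoint, and their total gain is $\lfloor n^2/4\rfloor r$.

### 5.2. Proof of Theorems 3.2 and 3.3

Sending $k$ units around a free cycle $Q$ has gain $-\ell_Q(k)$. So the necessity in Theorem 3.2 follows from Theorem 3.1(2).

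For sufficiency, decompose a circulation $\xi$ into distinct simple cycles $Q$ with multiplicities $k_Q$. Each $-f_e$ is concave and vanishes at $0$, hence is subadditive. Therefore
$$g(\xi)\le-\sum_Q\sum_{e\in Q}f_e(k_Q).$$
There are finitely many simple cycles. The terms of the free cycles are bounded by assumption, and for the other cycles $k_Q$ has finitely many possible values. So the gain is bounded above, and Theorem 3.1(1) applies.

We turn to Theorem 3.3. The implications (d) ⇒ (c) and (e) ⇒ (a) are trivial.

(a) ⇒ (b): An optimal flow has no negative cycle with respect to the lengths $f_e(1)$ [10, Theorem 3.2].

(b) ⇒ (c): The function $\ell_Q$ is convex and $\ell_Q(1)\ge0=\ell_Q(0)$.

(c) ⇒ (e): Choose $k$ with $\ell_Q(k+1)\ge\ell_Q(k)$ for all free cycles $Q$. Then the arcs of infinite capacity contain no negative cycle for the lengths $f_e(k+1)-f_e(k)$. Hence there is $p\in R^V$ with
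$$f_e(k+1)-f_e(k)+p(s)-p(t)\ge0$$
for every such arc $e=(s,t)$.

For the exchange arcs this says that $\omega[p](x+j\chi_{uv})$ is nonincreasing for $j\ge k$. So $\omega[p]$ attains its maximum on every ray $\{x+j\chi_{uv}\mid j\ge0\}$, the rays of finite capacity being trivial. By Lemmas 2.8 and 2.5, the values of $-\omega[p]$ on $B$ are well-ordered.

For the other arcs it says that $\underline c(a)$ is finite if $\gamma_p(a)>0$, and that $\overline c(a)$ is finite if $\gamma_p(a)<0$. So each term $\gamma_p(a)\psi(a)$ also ranges over a well-ordered set. Now (e) follows from (5.1).

(a) ⇒ (d): Let $p$ be the potential of an optimal flow. Replacing $\gamma$ and $\omega$ by $\gamma_p$ and $\omega[p]$ does not change $\ell_Q$. After this replacement, an arc of $A$ or a reverse arc with infinite capacity has nonnegative unit cost. The cost of each exchange arc has a well-ordered range by Lemma 2.5. Hence $\ell_Q$ has a well-ordered range.

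### 5.3. Proof of Theorem 4.1

**Necessity.** Suppose that $R/I$ contains a Cauchy sequence that does not converge. It is not eventually constant, so its nonzero consecutive differences provide positive elements tending to $0$. Passing to subsequences and choosing representatives, we obtain $r_k\in R$ and $\delta_k>0$, for $k\geq0$, such that
$$|r_{k+1}-r_k|<\delta_k,\qquad 4\delta_{k+1}<\delta_k,\qquad \bar\delta_k\to0,$$
and $(\bar r_k)$ has no limit.

Put $a_k=r_k-2\delta_k$, so that $0\le a_{k+1}-a_k\le3\delta_k$. Fix $u\ne v$. On the points $k\chi_{uv}$ with $k\ge0$ define
$$\zeta(k)=a_0+\dots+a_{k-1},\qquad\omega(k)=\zeta(k)-6\delta_k .$$
Then $\zeta$ is convex and $\omega<\zeta$. The second differences of $\omega$ are
$$a_{k+1}-a_k-6(\delta_k-2\delta_{k+1}+\delta_{k+2})\le-3\delta_k+12\delta_{k+1}<0 .$$
Thus $\omega$ and $-\zeta$ are M-concave.

If an affine function with slope $\pi$ along this ray separates them, then $|\pi-a_k|\le6\delta_k$ for all $k$. Hence $|\pi-r_k|\le8\delta_k$, and $\bar r_k\to\bar\pi$, a contradiction.

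**Sufficiency.** Put $\omega_1=\omega$, $\omega_2=-\zeta$ and $\Phi=\omega_1+\omega_2$. Let $E\ne\emptyset$ be the common domain, on which $\Phi\le0$. We seek $p$ and $\alpha$ with
$$\omega_1[-p]\le\alpha,\qquad\omega_2[p]\le-\alpha.\tag{5.2}$$

Call a nonempty subset $T$ of an ordered group *tame* if for each $r>0$ there is $t\in T$ such that $t'<t+r$ for all $t'\in T$. In a sequentially complete group, a countable tame set has a supremum, since the running maxima of an enumeration form a Cauchy sequence.

**Lemma 5.1.** *Let $\omega_1,\omega_2$ be M-concave functions with values in a sequentially complete group and with common domain $E\neq\emptyset$. Put $\Phi=\omega_1+\omega_2$, and suppose that $\Phi(E)$ is tame. Then there is $p$ such that $\sigma_1=\sup\omega_1[-p]$ and $\sigma_2=\sup\omega_2[p]$ exist and $\sigma_1+\sigma_2=\sup\Phi$.*

**Proof.** For $z\in\mathbb Z^V$ let $T_z$ be the set of finite values of $\omega_1(y+z)+\omega_2(y)$. We first show that $T_z$ is tame whenever it is nonempty.

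If it is not, there are $r>0$ and a sequence $(y_j)$ along which this sum increases by at least $r$ at each step. We may take the sequence to be steady. Let $x\in E$. Apply Lemma 2.4 to $\omega_1$ with the sequence $(y_j+z)$, and to $\omega_2$ with the sequence $(y_j)$. For large $i$, the sum of the two inequalities gives
$$\Phi(x+y_{i+1}-y_i)\ge\Phi(x)+r .$$
Since $x\in E$ was arbitrary, this contradicts the tameness of $\Phi(E)$.

So $\theta(z)=\sup T_z$ exists, with $\theta(z)=-\infty$ if $T_z$ is empty. Let $\theta_k$ be the convolution of $\omega_1(x)$ and $\omega_2(-x)$, both restricted to $\|x\|_\infty\le k$. For large $k$ it is M-concave by (F3). The sequence $(\theta_k)$ is nondecreasing, with pointwise supremum $\theta$.

Fix two points of the domain of $\theta$ and an element $u$ as in (EXC). The same partner $v$ serves for infinitely many $\theta_k$. Taking suprema along these indices gives (EXC) for $\theta$.

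By Lemma 2.2, the point $0$ maximizes $\theta[-p]$ for some $p$. This means that
$$\omega_1[-p](x')+\omega_2[p](x)\le\theta(0)=\sup\Phi\qquad(x,x'\in\mathbb Z^V).\tag{5.3}$$
Given $r>0$, choose $x\in E$ with $\Phi(x)>\sup\Phi-r$. Then (5.3) yields $\omega_1[-p](x')<\omega_1[-p](x)+r$ for all $x'$. So the finite values of $\omega_1[-p]$ form a tame set, and by symmetry so do those of $\omega_2[p]$.

Hence $\sigma_1$ and $\sigma_2$ exist. Their sum is at most $\sup\Phi$ by (5.3), and at least $\sup\Phi$ because $\Phi=\omega_1[-p]+\omega_2[p]$. ∎

Now let $R$ be hereditarily complete. If $\Phi$ attains its maximum at $x$, take $p$ from (F2) and $\alpha=\omega_1[-p](x)$. Then (5.2) holds. Assume from now on that $\Phi$ has no maximum. Define
$$I=\{r\in R\mid\text{for every }x\in E\text{ there is }y\in E\text{ with }\Phi(y)\ge\Phi(x)+|r|\}.$$
This is a convex subgroup of $R$.

The set $\bar\Phi(E)$ is tame in $R/I$. Otherwise there is $\bar r>0$ by which $\bar\Phi$ can be increased from every point. Two such steps increase $\Phi$ by at least $r$. Then $r\in I$, contrary to $\bar r>0$.

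Lemma 5.1, applied in $R/I$, gives $\bar p$ and
$$\bar\sigma_1=\sup\bar\omega_1[-\bar p],\qquad\bar\sigma_2=\sup\bar\omega_2[\bar p],\qquad\bar\sigma_1+\bar\sigma_2=\sup\bar\Phi\le0 .$$
It remains to lift this separation from $R/I$ to $R$.

We claim that $\bar\sigma_1+\bar\sigma_2<0$, or else one of the two suprema is not attained. Suppose that the sum is $0$ and both are attained. By Lemma 2.5, the values of $-\bar\Phi$ on $E$ lie in a sum of two well-ordered sets. So $\bar\Phi$ attains its supremum $0$ at some $x$, that is, $\Phi(x)\in I$. By the definition of $I$, some $y\in E$ has $\Phi(y)\ge\Phi(x)+|\Phi(x)|=0$. This $y$ maximizes $\Phi$, contrary to our assumption.

By the claim, after interchanging the two functions if necessary, we have
$$\bar\omega_2[\bar p](y)<-\bar\sigma_1\qquad(y\in\mathbb Z^V).$$
Hence the second inequality of (5.2) holds for all representatives $p$ of $\bar p$ and $\alpha$ of $\bar\sigma_1$.

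If $\bar\sigma_1$ is not attained, the first inequality is also strict in $R/I$, and any representatives will do. If $\bar\sigma_1$ is attained at $x$, Lemma 2.2 gives a representative $p$ for which $x$ maximizes $\omega_1[-p]$, and we take $\alpha=\omega_1[-p](x)$. In both cases (5.2) holds. This completes the proof of Theorem 4.1.
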